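# The Eluder Dimension of the Tangent Class: Tight Separations for Exploration with Non-linear Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

ENIAC (Feng, Yin, Agarwal and Yang, 2021) is an actor-critic method that explores with non-linear function approximation. Its soft policy iteration variant pays for the eluder dimension of a function class $\mathcal F$. Its natural policy gradient variant pays for that of the tangent class $\mathcal G_{\mathcal F}$. Its authors asked how the two are related. We show that they differ superpolynomially even for linear classes. With $d$ features and parameters of norm $W$, the worst-case $\epsilon$-eluder dimension of $\mathcal G_{\mathcal F}$ is $\binom{d+k}{d}^{\Theta(1)}$, where $k$ is the degree needed to approximate $e^{Wt}$ to accuracy $\epsilon$. For non-linear classes with constant regularity parameters, either dimension can be $O(d)$ while the other is $2^{\Omega(d)}$, which is the largest order possible. The algorithms do pay these costs: each variant needs exponentially many samples on some well-specified problem. Finally, we give a bonus that avoids both failures and is computable in polynomial time. Its complexity is polynomial whenever the eluder dimension of $\mathcal F$ grows like $\epsilon^{-p}$ with $p<2$, and our complexity measure can be exponential for every $p>2$.

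## 1 Introduction

Policy optimization in reinforcement learning (RL) usually pairs a softmax actor with one of two critics. Soft Policy Iteration (SPI) fits values in a function class $\mathcal F$. Natural Policy Gradient (NPG) fits advantages by linear functions of the score $\nabla\log\pi_\theta$, and these functions form the *tangent class* $\mathcal G_{\mathcal F}$. Feng et al. (2021) made both methods explore by adding a bonus based on the width of the critic class. The resulting guarantees are polynomial in the eluder dimension of $\mathcal F$ and of $\mathcal G_{\mathcal F}$, respectively. In their Section 4.2, they regard the two guarantees as essentially the same for linear classes. They leave the general relationship open, since it could tell us which method to prefer.

In this paper we answer that question, starting with the linear case. A linear class has eluder dimension $\widetilde O(d)$. We determine the worst-case eluder dimension of its tangent class up to a constant in the exponent, jointly in the dimension, the norm and the scale (Theorem 4.1). At constant norm and large $d$, it is
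$$d^{(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)}.$$
The cause is the softmax normalization. The mean of a feature under a log-linear policy is a ratio of exponential sums. We use polynomial interpolation to make that ratio vanish at every state but one.

For non-linear classes, the two dimensions are incomparable (Theorem 4.2). The less expected direction is that the tangent class can be exponentially simpler, although a difference of two policies is an integral of tangents. Our example changes the policy at a single state along a path whose tangents never single out that state, even when taken in pairs.

These separations limit how far the analysis of ENIAC can be improved. Neither dimension can replace the other in its guarantees, because each variant fails on an instance where only its own dimension is large (Theorem 4.3). Changing the bonus does help. We analyze elliptical bonuses built from the gradients at the current iterates. They need no width oracle and no covering number, and they solve both hard instances with polynomially many samples (Theorems 4.4 and 4.5).

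**Related Work.** ENIAC extends the policy cover method PC-PG of Agarwal et al. (2020). Later work improved the dependence on the accuracy (Zanette et al., 2021; Li et al., 2023; Liu et al., 2023; Tan et al., 2025). To our knowledge, the comparison with the tangent class has remained open.

Russo and Van Roy (2013) introduced the eluder dimension and bounded it for generalized linear models. Dong et al. (2021) and Li et al. (2022) proved exponential lower bounds for ReLU units by sphere packing. Theorem 4.2(i) adapts their idea. The closest lower bound to Theorem 4.1 is that of Bakhtiari et al. (2025). For logistic loss classes with norm bound $W$, they obtain $\frac{d}{b}e^{\Omega(b)}$ with $b\approx\min\{W,d\}$. That bound is linear in $d$ at fixed $W$. Ours concerns a different class, has an unbounded power of $d$, and comes with a matching upper bound. The upper bound uses the connection with information gain of Huang et al. (2021). The degree $k$ is the one in the approximation theorem of Aggarwal and Alman (2022).

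Our algorithm combines the policy cover of PC-PG, the Q-NPG update and regret argument of Agarwal et al. (2021), and gradient-feature bonuses like those of Zhou et al. (2020).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|h\|_{\mathcal Z}^2=\sum_{z\in\mathcal Z}h(z)^2$. For a class $\mathcal H$, let $\Delta\mathcal H=\{h-h':h,h'\in\mathcal H\}$. We abbreviate $\mathbb E_{a\sim\pi(\cdot|s)}h(s,a)$ to $h(s,\pi)$. Logarithms are natural.

## 2 Setting

**Markov Decision Process.** An MDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, rewards $r(s,a)\in[0,1]$, a discount factor $\gamma$ and an initial distribution. Let $H=1/(1-\gamma)$. We write $Q^\pi$ and $V^\pi(s)$ for the value functions of $\pi$, $V^\pi$ for its value from the initial distribution, and $d^\pi$ for its normalized discounted occupancy. A mixture of policies draws one component at the start of a rollout. A rollout that stops with probability $1-\gamma$ after each step gives a sample from $d^\pi$, or an unbiased estimate of $Q^\pi$.

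**Function Class and Policy Space.** Let $\mathcal F=\{f_\theta:\theta\in\mathbb R^d,\ \|\theta\|\le W\}$ with $W\ge1$. We assume $\|\nabla_\theta f_\theta(s,a)\|\le G$ and $\|\nabla_\theta^2f_\theta(s,a)\|\le\Lambda$. The policies are $\pi_\theta(a|s)\propto\exp f_\theta(s,a)$, and the tangent class is
$$\mathcal G_{\mathcal F}=\{g_\theta^u(s,a)=u^\top\nabla_\theta\log\pi_\theta(a|s):\ \|\theta\|\le W,\ \|u\|\le1\}.$$
Another radius for $u$ only rescales this class. We call $\mathcal F$ *linear* if $f_\theta=\theta^\top\phi$ with $\|\phi(s,a)\|\le1$.

We call $\mathcal F$ *closed* for an MDP if it satisfies Assumption 4.1 of Feng et al. (2021). That is, $(s,a)\mapsto r(s,a)+\gamma\mathbb E^\pi[g(s',a')\mid s,a]$ lies in $\mathcal F$ for every policy $\pi$ and every $g$ with values in $[0,2H^2]$.

## 3 Algorithms

### 3.1 High-level Framework

We study the sample-friendly versions of ENIAC-SPI and ENIAC-NPG, which are the subject of the two main theorems of Feng et al. (2021). Both run for $N$ epochs, and each epoch adds $K$ state-action pairs to a buffer $\mathcal Z^n$. Let $\mathcal H=\mathcal F$ for SPI and $\mathcal H=\mathcal G_{\mathcal F}$ for NPG. Given a radius $\epsilon_{\rm rad}$ and a threshold $\beta$, the pair $(s,a)$ is *unknown* in epoch $n$ if
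$$\sup\{h(s,a):h\in\Delta\mathcal H,\ \|h\|_{\mathcal Z^n}\le\epsilon_{\rm rad}\}\ge\beta .\tag{1}$$
Unknown pairs receive a bonus. At a state with an unknown action, every policy of the epoch plays uniformly among the unknown actions. The output is a mixture of these policies. Our lower bounds use nothing else about the algorithms.

For target accuracy $\varepsilon$, Feng et al. set $\beta=\varepsilon/(2H)$. Their Theorem 4.1 shows that if $\mathcal F$ is closed, ENIAC-SPI finds an $\varepsilon$-optimal policy with high probability. The number of samples is polynomial in $1/\varepsilon$, $H$, $\log|\mathcal A|$, $\sup_f\|f\|_\infty$, the $\beta$-eluder dimension of $\mathcal F$ and its log-covering number.

### 3.2 Bonus Function

The supremum in (1) ranges over the whole class. Algorithm 1 uses only the gradients at parameters that the actor has visited in the current epoch. The unknown set therefore changes during policy optimization. We let it only grow within an epoch, which preserves the regret argument.

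> **Algorithm 1 (ENIAC-GRAD).** Hyperparameters: $N,T,M,B,\eta,\beta$. Let $\pi^1$ be uniform.
>
> For $n=1,\dots,N$, set $\rho^n=\frac1n\sum_{i\le n}d^{\pi^i}$, $\theta_0=0$ and $U_{-1}=\emptyset$. For $t=0,\dots,T-1$:
>
> 1. Let $\psi_t=\nabla_\theta f_{\theta_t}$. Draw $z_1,\dots,z_M\sim\rho^n$ and set $\widehat\Sigma_t=\frac1M\sum_i\psi_t(z_i)\psi_t(z_i)^\top+\frac2NI$.
> 2. Set $U_t=U_{t-1}\cup\{z:\psi_t(z)^\top\widehat\Sigma_t^{-1}\psi_t(z)>N\beta^2\}$ and $b_t=H\mathbf 1_{U_t}$.
> 3. Let $\pi_t(\cdot|s)$ be uniform on $\{a:(s,a)\in U_t\}$ if this set is nonempty, and $\pi_{\theta_t}(\cdot|s)$ otherwise.
> 4. Let $Q_t$ be the $Q$-function of $\pi_t$ for the reward $r+b_t$, and let $q_t=Q_t-b_t$. Run $M$ steps of projected stochastic gradient descent on $L_t(u)=\mathbb E_{\rho^n}(u^\top\psi_t-q_t)^2$ over $\|u\|\le B$, using fresh rollouts. Let $u_t$ be the average iterate.
> 5. Set $\theta_{t+1}=\theta_t+\eta u_t$.
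>
> After the inner loop, set $\pi^{n+1}=\mathrm{Unif}(\pi_0,\dots,\pi_{T-1})$.
>
> Output $\widehat\pi=\mathrm{Unif}(\pi^2,\dots,\pi^{N+1})$.

Membership in $U_t$ is tested with at most $T$ gradients and quadratic forms. Given evaluations of $f_\theta$ and its gradient, the expected running time is polynomial in $d,|\mathcal A|,H,N,T$ and $M$.

## 4 Theory

This section states the results. All proofs are in the Appendix.

**Definition 1 (Eluder and Gradient Dimensions).** Let $\operatorname{len}(\mathcal H,\epsilon)$ be the supremum of the lengths of sequences $z_1,\dots,z_m$ for which there are $\epsilon'\ge\epsilon$ and *witnesses* $h_i\in\mathcal H$ with
$$\sum_{j<i}h_i(z_j)^2\le\epsilon'^2<h_i(z_i)^2\qquad\text{for all }i.\tag{2}$$
The eluder dimension is $\dim_E(\mathcal H,\epsilon)=\operatorname{len}(\Delta\mathcal H,\epsilon)$. The gradient dimension is
$$\dim_\nabla(\mathcal F,\epsilon)=\operatorname{len}\big(\{u^\top\nabla_\theta f_\theta:\|\theta\|\le W,\ \|u\|\le1\},\epsilon\big).$$

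### 4.1 Main Results for Linear Classes

Let $D(d,W,\epsilon)$ be the supremum of $\dim_E(\mathcal G_{\mathcal F},\epsilon)$ over all linear classes with dimension $d$ and radius $W$. Define
$$L=\log(1/\epsilon),\qquad k=k(W,\epsilon)=W+\frac{L}{\log(e+L/W)}.$$

**Theorem 4.1 (Tangent Class of a Linear Class).** *There are absolute constants $c,C,C_0>0$ such that, whenever $W\ge3$, $\epsilon\le1/10$ and $\min\{d,k\}\ge C_0$,*
$$\binom{d+\lceil k\rceil}{d}^{c}\le D(d,W,\epsilon)\le\binom{d+\lceil k\rceil}{d}^{C}.$$
*The lower bound uses $O(k)$ actions. Moreover, for fixed $W\ge3$, the lower and upper limits of $\log D/\log d$ as $d\to\infty$ are both $(1+o(1))L/\log L$ as $\epsilon\to0$.*

By comparison, $\dim_E(\mathcal F,\epsilon)=O(d\log(W/\epsilon))$ (Russo and Van Roy, 2013). The tangent class admits no bound polynomial in $d$ and $1/\epsilon$, even at $W=3$. At a constant scale, its dimension is $(d/W)^{\Theta(W)}$ for $C_0\le W\le d/2$.

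### 4.2 Main Results for Non-linear Classes

**Theorem 4.2 (Incomparability).** *For every sufficiently large $d$ there are smooth classes, with $W,G,\Lambda$ bounded by absolute constants, that have the following properties.*

*(i) A generalized linear class with two actions, whose link satisfies $1\le\sigma'\le2$, has*
$$\dim_E(\mathcal F,\epsilon)=O(d\log(1/\epsilon))\ \text{ for all }\epsilon\le\tfrac12,\qquad \dim_E(\mathcal G_{\mathcal F},\tfrac1{20})=2^{\Omega(d)}.$$

*(ii) A class with three actions has*
$$\dim_E(\mathcal G_{\mathcal F},\epsilon)+\dim_\nabla(\mathcal F,\epsilon)=O(d)\ \text{ for all }\epsilon>0,\qquad \dim_E(\mathcal F,\tfrac13)=2^{\Omega(d)}.$$

*For every class, both eluder dimensions are $2^{O(d)}$ when $W,G,\Lambda$ and $\epsilon$ are constants.*

**State baselines.** Adding a complicated function of the state to $f_\theta$ enlarges $\mathcal F$ without changing any policy. Part (ii) does not use this device. Its softmax normalizer is independent of the state, and the policies themselves have exponential eluder dimension.

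### 4.3 Main Results for ENIAC-SPI and ENIAC-NPG

**Theorem 4.3 (Sample Complexity Lower Bounds).** *Let $\gamma=1/2$. The following hold on every run, for all choices of the hyperparameters other than $\beta$.*

*(i) Let $W\ge10$, $\beta\le1/10$, $k=k(W,\beta)$ and $\min\{d,k\}\ge C_0$. There is an MDP with a closed linear class on which the output of ENIAC-NPG is at least $1/2$-suboptimal unless $NK\ge\frac12\binom{d+\lceil k\rceil}{d}^{c}$.*

*(ii) Let $\beta\le1/3$. The class of Theorem 4.2(ii) is closed for an MDP on which the output of ENIAC-SPI is at least $1/2$-suboptimal unless $NK=2^{\Omega(d)}$.*

**Linear case.** The instance in (i) is a linear MDP, so ENIAC-SPI solves it with $\mathrm{poly}(d,W,1/\varepsilon)$ samples. With $W=d$ and constant $\varepsilon$, ENIAC-NPG needs $2^{\Omega(d)}$. Both instances are contextual bandits. The theorem therefore measures the cost of the bonus (1), and it is not an information-theoretic lower bound.

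**Closedness for NPG.** Part (i) does not contradict Theorem 4.2 of Feng et al. (2021). As printed, the closedness assumption of that theorem forces every policy to be optimal (Remark D.1). Our instance satisfies its natural restriction to the softmax policies.

### 4.4 Main Results for ENIAC-GRAD

The gradient dimension uses one base point $\theta$ and no centering. With these two changes, a comparison with $\mathcal F$ becomes possible.

**Theorem 4.4 (Comparison of Dimensions).** *Let $\Lambda\ge1$ and $\epsilon\le1$. Every positive integer $m\le\dim_\nabla(\mathcal F,\epsilon)$ satisfies*
$$m\le64\dim_E\Big(\mathcal F,\frac{\epsilon^2}{16\Lambda\sqrt m}\Big).$$
*On the other hand, there is a class with $W,G,\Lambda=O(1)$ such that $\dim_E(\mathcal F,\epsilon)=O(d^4\epsilon^{-2}\log(d/\epsilon))$ for all $\epsilon\le1$, while $\dim_\nabla(\mathcal F,\frac12)=2^{\Omega(d)}$.*

If $\dim_E(\mathcal F,\epsilon)\le d_0\log(e/\epsilon)$ at all scales $\epsilon\le1$, the theorem gives $\dim_\nabla=\widetilde O(d_0)$. If $\dim_E(\mathcal F,\epsilon)\le d_0\epsilon^{-p}$ with $p<2$, it gives
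$$\dim_\nabla(\mathcal F,\epsilon)\le\big(64d_0(16\Lambda/\epsilon^2)^p\big)^{2/(2-p)}.$$
The example rules out a polynomial bound for every $p>2$.

**Assumption 4.1 (Bounded Transfer Error).** Fix a comparator policy $\tilde\pi$. In every iteration of Algorithm 1, some minimizer $u_t^*$ of $L_t$ over $\|u\|\le B$ satisfies
$$\mathbb E_{s\sim d^{\tilde\pi},\,a\sim\mathrm{Unif}(\mathcal A)}(u_t^{*\top}\psi_t-q_t)^2\le\epsilon_{\rm bias}.$$

This is the analogue of Assumption D.1 of Feng et al. (2021) for a critic that fits $Q$-values. Like theirs, it refers to the iterates of the algorithm.

**Theorem 4.5 (Sample Complexity of ENIAC-GRAD).** *Let $G=1$, $B\ge1$, $|\mathcal A|\ge2$ and $\varepsilon\le1$, and let $\pi_\theta$ be uniform at $\theta=0$. Set*
$$\beta=\frac{\varepsilon}{8HB},\qquad N\ge\frac{8H^2\dim_\nabla(\mathcal F,\beta)}{\beta^2\varepsilon},\qquad T=\Big\lceil\frac{4H^2B^2(\Lambda+1)\log|\mathcal A|}{\varepsilon^2}\Big\rceil,$$
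$$M=\Big\lceil\frac{16N^3TH^4}{\varepsilon}\Big\rceil,\qquad \eta=\sqrt{\frac{\log|\mathcal A|}{(\Lambda+1)B^2T}}.$$
*Suppose that $W\ge\eta TB$ and that Assumption 4.1 holds. Then Algorithm 1 uses $2NTM$ rollouts, and*
$$\mathbb E\,V^{\widehat\pi}\ge V^{\tilde\pi}-2H\sqrt{|\mathcal A|\epsilon_{\rm bias}}-4\varepsilon .$$

The condition $G=1$ can be arranged by rescaling $\theta$.

**Comparison to ENIAC.** Both instances of Theorem 4.3 have $\epsilon_{\rm bias}=0$, $B=O(1)$ and $\dim_\nabla=\widetilde O(d)$ for every radius $W$ (Appendix D). Algorithm 1 therefore solves both with polynomially many samples. Its gains are in the complexity measure and in computation. We have not optimized its dependence on $\varepsilon$, which is worse than that of ENIAC.

## 5 Conclusion

Neither variant of ENIAC is statistically preferable in general. Their complexity measures can differ exponentially in both directions, and a bonus built on the whole tangent class is superpolynomially wasteful even for log-linear policies. Bonuses built on the gradients of the iterates avoid both of our hard instances. Two questions remain. Theorem 4.1 lets the number of actions grow with $k$, and we do not know the right order for two actions and constant $W$. It would also be useful to combine gradient bonuses with the faster rates of later policy optimization methods.

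## A Proof Setup

A class $\mathcal H$ has *needles of height $c$* on $\mathcal X\subseteq\mathcal S$ if the following holds. For each $v\in\mathcal X$, some $h_v\in\Delta\mathcal H$ vanishes at all pairs $(x,a)$ with $x\in\mathcal X\setminus\{v\}$, and has $|h_v(v,a)|>c$ for some $a$. By (2), this implies $\dim_E(\mathcal H,c)\ge|\mathcal X|$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

The *standard packing* in $\mathbb R^{d'}$ has $2^\ell$ unit vectors, where $\ell=\lfloor d'/16\rfloor$. Inner products of distinct vectors are multiples of $1/(2\ell)$ in $[0,1/2)$. To obtain it, apply Lemma F.1 with $q=8$, encode each symbol as a coordinate vector, and normalize.

The upper bounds use two tools from Appendix F: random thinning (Lemma F.2) and a determinant bound (Lemma F.3).

## B Analysis of Linear Classes

Let $\mu=\min\{d,k\}$ and $\varrho=\max\{d,k\}/\mu$. Then $\log\binom{d+\lceil k\rceil}{d}=\Theta(\mu\log(2\varrho))$.

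### B.1 Lower Bound

**Lemma B.1.** *Let $W\ge3$ and $\kappa\ge1$. Let $\mathcal X\subset\mathbb Z_{\ge0}^{d-3}$ consist of vectors of squared norm $n\ge1$, with $x^\top v\le(1-1/\kappa)n$ for distinct $x,v$. In each case below there is a linear class on the states $\mathcal X$, with at most $2n+2$ actions, and there are functions $h_v\in\Delta\mathcal G_{\mathcal F}$ of the form $h_v(x,a)=h_*\mathbf 1\{x=v\}$.*

*(a) If $W\ge15\kappa n$, we can take $h_*>1/10$.*

*(b) We can always take $h_*\ge\big(\frac{W}{6en}\big)^n\big/\big((4n+6)e^{W/3}\big)$.*

*(c) If $\epsilon\le1/10$ and $40\kappa n\le k(W,\epsilon)$, we can take $h_*>\epsilon$.*

*Proof.* Let $R=W/3\ge1$. Suppose we have nodes $y_i\ge1$ and real weights $w_i$ with
$$n\log y_i\le R,\qquad\log(1+|w_i|)\le R.\tag{3}$$
Write $w_i^\pm=\max\{\pm w_i,0\}$. The actions are the pairs $(i,\pm)$. Define
$$\phi(x,(i,\pm))=\frac12\Big(\frac{\sqrt n\log y_i}{R}\,x,\ \frac{\log(1+w_i^\pm)}R,\ \pm1,\ 1\Big),$$
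$$\theta_v=2R\Big(\frac v{\sqrt n},1,0,0\Big),\qquad u=(0,0,1,0).$$
Then $\|\phi\|\le1$, $\|\theta_v\|\le W$, and $\pi_{\theta_v}((i,\pm)|x)\propto(1+w_i^\pm)y_i^{x^\top v}$. We have $g_\theta^u=u^\top\phi-\mathbb E_{\pi_\theta}u^\top\phi$ and $u^\top\phi=\pm\frac12$. Hence
$$h_v(x,a):=g_0^u(x,a)-g_{\theta_v}^u(x,a)=\frac12\cdot\frac{\sum_iw_iy_i^{\,j}}{\sum_i(2+|w_i|)y_i^{\,j}},\qquad j=x^\top v.\tag{4}$$
It remains to make the numerator vanish for $x\ne v$ while keeping the ratio large at $j=n$.

(a) Let $J=\lfloor(1-1/\kappa)n\rfloor$ and $Y=60^\kappa$. Take $y_{J+1}=Y$ and $w_{J+1}=1$. For $0\le i\le J$, take
$$y_i=1+\frac in,\qquad w_i=-\prod_{0\le l\le J,\ l\ne i}\frac{Y-y_l}{y_i-y_l}.$$
By Lagrange interpolation, the numerator of (4) vanishes for $0\le j\le J$. Also $1\le|w_i|\le Y^Jn^J/(i!(J-i)!)$ for $i\le J$. Since $Y^{n-J}\ge60^n$,
$$\sum_{i\le J}|w_i|y_i^n\le Y^J\frac{(2n)^J}{J!}2^n\le Y^J(2e^2)^n<\frac{Y^n}4.$$
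Using $2+|w_i|\le3|w_i|$, we get $h_*>\frac12\cdot\frac{3/4}{3\cdot5/4}=\frac1{10}$. Condition (3) holds because $|w_i|\le Y^n$ and $\log(1+Y^n)\le5\kappa n\le R$.

(b) Take $y_i=1+iR/n^2$ and $w_i=(-1)^{n-i}\binom ni2^{-n}$ for $0\le i\le n$. These satisfy (3). The numerator of (4) is $2^{-n}$ times an $n$th finite difference of $y^j$. It vanishes for $j<n$, and at $j=n$ it equals $n!(R/(2n^2))^n\ge(R/(2en))^n$. The denominator is at most $(2n+3)e^R$.

(c) If $W\ge15\kappa n$, use (a). Otherwise $W<3k/8$, so $L/\log(e+L/W)\ge k/2\ge20\kappa n$. This gives $n\log(e+L/W)\le L/20$, $6en\le L$ and $W<3L/4$. By (b) and $\log(4n+6)\le3n$,
$$\log\frac1{h_*}\le n\log\frac{6en}W+3n+\frac W3\le\frac L{20}+\frac{3L}{20}+\frac L4<L.\qquad\square$$

*Proof of the lower bounds in Theorem 4.1.* Take the code of Lemma F.1 with $\ell=\lfloor10^{-7}\mu\rfloor$ and $q=\lfloor8\varrho^{1/4}\rfloor$. We pad vectors with zeros as needed.

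If $d\ge k$, encode each symbol as a coordinate vector. This uses $2\ell q\le d-3$ coordinates and gives $n=2\ell$ and $\kappa=2$. Thus $40\kappa n\le k$.

If $d<k$, view the words as integer vectors in $\mathbb R^{2\ell}$. Keep those with the most common squared norm $n\le2\ell q^2$. Distinct words have $\|x-v\|^2\ge\ell$, so $x^\top v\le n-\ell/2$. We may take $\kappa=2n/\ell$, and then $40\kappa n\le320\ell q^4\le k$.

In both cases Lemma B.1(c) gives needles of height $\epsilon$ on at least $(q/4)^\ell/(2\ell q^2)$ states. For $C_0$ large, the logarithm of this number is $\Omega(\mu\log(2\varrho))$.

For fixed $W$, let $\mathcal X$ contain all binary vectors of weight $n$, and take $\kappa=n$. Lemma B.1(b) gives $\log(1/h_*)\le n\log n+O_W(n)$. So we may take $n=(1-o(1))L/\log L$, independently of $d$, and $D\ge\binom{d-3}n$. $\square$

### B.2 Upper Bound

Let $w=\min\{W,d\}$. Cover the parameter ball by $P$ balls of radius $w$, where $P=1$ if $W\le d$ and $P\le(1+2W/d)^d$ otherwise. Take a sequence of length $m$ satisfying (2), with witnesses of the form $h=g_\theta^u-g_{\theta'}^{u'}$. Pass to a subsequence of length at least $m/P^2$ along which $\theta$ and $\theta'$ lie in two fixed balls, with centers $\bar\theta$ and $\bar\theta'$.

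We first clear the softmax denominators. For $z=(s,a)$, draw $a'\sim\pi_{\bar\theta}(\cdot|s)$ and $a''\sim\pi_{\bar\theta'}(\cdot|s)$ independently. Define vectors in $\mathbb R^{2d}$ by
$$\xi=\frac{(\phi(s,a'),\phi(s,a''))}{\sqrt2},\qquad\zeta=\frac{(\phi(z)-\phi(s,a'),\ \phi(z)-\phi(s,a''))}{\sqrt8},$$
$$\omega=\sqrt2\,(\theta-\bar\theta,\theta'-\bar\theta'),\qquad\upsilon=\sqrt8\,(u,-u').$$
Their norms are at most $1$, $1$, $2w$ and $4$. Tilting the law of $(a',a'')$ by $e^{\omega^\top\xi}$ gives $\pi_\theta\otimes\pi_{\theta'}$. Therefore
$$h(z)\,\mathbb E e^{\omega^\top\xi}=\mathbb E\big[e^{\omega^\top\xi}\,\upsilon^\top\zeta\big]=\langle\mathbf w,\Phi(z)\rangle,$$
where
$$\Phi(z)=\bigoplus_{j\ge0}\frac{(4w)^j}{j!}\mathbb E[\zeta\otimes\xi^{\otimes j}],\qquad\mathbf w=\bigoplus_{j\ge0}\upsilon\otimes\Big(\frac\omega{4w}\Big)^{\otimes j}.$$
We have $\|\Phi(z)\|\le e^{4w}$, $\|\mathbf w\|\le5$ and $\mathbb Ee^{\omega^\top\xi}\in[e^{-2w},e^{2w}]$. So (2) implies the witness condition of Lemma F.3 with $\lambda=\epsilon^2/25$ and $\alpha=e^{-8w}/2$.

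Next we truncate the series. Let $J\ge8eW$ be an integer with
$$J\log\frac J{4eW}\ge L+4W+3.\tag{5}$$
By symmetry of $\xi^{\otimes j}$, the components with $j\le J$ lie in a space of dimension $p=2d\binom{2d+J}J$. The remaining components have norm at most
$$\tau=\sum_{j>J}(4W)^j/j!\le(4eW/J)^J,$$
and (5) gives $\tau^2\le\alpha\lambda/4$. Lemma F.3 now yields
$$m=O\big(P^2p\,e^{8w}(\log p+w+L)\big).\tag{6}$$

The inequality $\log x\le\sqrt x$ implies $k/W\ge\frac12\sqrt{e+L/W}$. For $J=\lceil8ek\rceil$, the left side of (5) is therefore at least $4ek\log(e+L/W)\ge4e(W+L)$, so (5) holds. With this choice, each of $\log P$, $\log p$, $w$ and $\log L$ is $O(\mu\log(2\varrho))$. This proves the first upper bound.

For fixed $W$, condition (5) holds with $J=(1+o(1))L/\log L$. Then (6) is $O_{W,\epsilon}(d^{J+1}\log d)$. This completes the proof of Theorem 4.1. $\square$

## C Analysis of Non-linear Classes

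### C.1 Proof of Theorem 4.2(i)

Let $\mathcal S$ be the standard packing in $\mathbb R^{d-1}$, and let $\mathcal A=\{0,1\}$ and $W=2$. Define $\sigma(0)=0$ and $\sigma'(t)=1+\chi(2t-1)$. Set
$$f_\theta=\sigma(\theta^\top\phi),\qquad\phi(x,a)=(ax,1)/\sqrt2.$$
For $h=f_\theta-f_{\theta'}$ we have $|h|/2\le|(\theta-\theta')^\top\phi|\le|h|$. Lemma F.3 with $\lambda=\epsilon^2/16$, $\alpha=1/8$ and $\tau=0$ gives the bound on $\dim_E(\mathcal F,\epsilon)$.

For $\theta_v=(\sqrt2v,0)$ and $u=(0,1)$,
$$g_{\theta_v}^u(x,a)=\big(a-\pi_{\theta_v}(1|x)\big)\frac{\sigma'(v^\top x)-1}{\sqrt2}.$$
This vanishes for $x\ne v$. At $(v,1)$ it is at least $1/(\sqrt2(1+e^2))>1/20$. Since $0\in\mathcal G_{\mathcal F}$, these functions are needles. $\square$

### C.2 Proof of Theorem 4.2(ii)

Let $\mathcal S$ be the standard packing in $\mathbb R^{d-2}$. Give each ordered pair of distinct states a color $c(x,v)\in[3]$. For $I\subseteq[3]$, let $A(v,I)$ contain the states $x\ne v$ with $c(x,v)\in I$, and let it contain $v$ exactly when $|I|\ge2$. In particular, $A(v,\emptyset)=\emptyset$ and $A(v,[3])=\mathcal S$.

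Call $x_1,\dots,x_m$ *separating* if, for every $i$, two sets of this form agree on $x_1,\dots,x_{i-1}$ and disagree on $x_i$.

**Lemma C.1.** *For some coloring, every separating sequence has length $O(\log|\mathcal S|)$.*

*Proof.* Let $n_0=\lceil8\log(8|\mathcal S|)\rceil+1$. For a set $X$ of $n_0$ states, call $v$ *ambiguous* if
$$A(v,I)\cap X=A(v',I')\cap X\tag{7}$$
for some $\emptyset\ne I\subsetneq[3]$ and some $(v',I')\ne(v,I)$.

Choose the colors independently and uniformly. Fix one equation (7), and condition on all colors except $c(\cdot,v)$. Whether or not $v'=v$, the equation forbids at least one value of $c(x,v)$ for each $x\in X\setminus\{v\}$. So it holds with probability at most $(2/3)^{n_0-1}$.

Suppose some $X$ has at least $2n_0$ ambiguous states. We can then greedily choose $n_0$ equations such that the state $v$ of each occurs in no earlier equation. By conditioning and a union bound, this has probability at most
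$$|\mathcal S|^{n_0}(8|\mathcal S|)^{2n_0}(2/3)^{n_0(n_0-1)}\le\big[(8|\mathcal S|)^3(2/3)^{n_0-1}\big]^{n_0}<1.$$
Fix a coloring in which every $X$ has fewer than $2n_0$ ambiguous states.

The points of a separating sequence are distinct. Let $X$ be its first $n_0$ points. Every set used to separate a later point is $\emptyset$, $\mathcal S$, or $A(v,I)$ with $v$ ambiguous. There are at most $12n_0$ such sets. Partition them by their intersections with the points seen so far. Each later point strictly refines this partition, so the length is at most $13n_0$. $\square$

**Construction.** For $\vartheta\in\mathbb R^{d-2}$, let $t_v=4-16\|\vartheta-v\|^2$ and
$$p_\vartheta(x)=\sum_{v\in\mathcal S}\chi(t_v)-\sum_{v\ne x}\chi\big(t_v-c(x,v)\big).$$
The balls $\{t_v>0\}$ are disjoint. Hence $p_\vartheta\in[0,1]$, and its first two derivatives are bounded by absolute constants.

As $\vartheta$ moves toward $v$, all states first rise together from $0$ to $1$. Every state other than $v$ then falls back to $0$, at one of three times determined by its color. Thus $p_0\equiv0$ and $p_v(x)=\mathbf 1\{x=v\}$.

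Let $\mathcal A=\{+,-,\star\}$, $\theta=(\theta^{(0)},\theta^{(1)},\vartheta)$ and $W=5$. Define
$$f_\theta(x,\pm)=\theta^{(0)}+\log\big(1\pm p_\vartheta(x)/2\big),\qquad f_\theta(x,\star)=\theta^{(0)}+\theta^{(1)}.$$
The softmax normalizer does not depend on $x$. The function $f_{(0,0,v)}-f_0$ vanishes off the state $v$, and has absolute value at least $\log(3/2)>1/3$ at both pairs $(v,\pm)$. So $\mathcal F$ has needles of height $1/3$. The corresponding policies also agree off $v$, and differ by $1/6$ at $(v,+)$.

**Level sets of tangents.** For $u=(u^{(0)},u^{(1)},\tilde u)$,
$$g_\theta^u(x,\pm)=\pm\frac{\tilde u^\top\nabla p_\vartheta(x)}{2\pm p_\vartheta(x)}+\text{a term independent of }x,$$
and $g_\theta^u(x,\star)$ is independent of $x$. Fix an action $a$ and write $g(x)=g_\theta^u(x,a)$.

We claim that there are a state $v$ and numbers $\Gamma_1,\Gamma_2,\Gamma_3$ such that $g(x)=\Gamma_{c(x,v)}$ for $x\ne v$, and $g(v)$ equals at least two of the $\Gamma_i$. If $t_v\le1$ for all $v$, then $g$ is constant. Otherwise, take the unique $v$ with $t_v>1$. For $x\ne v$, the value $g(x)$ depends only on $c(x,v)$. Moreover $\nabla p_\vartheta(v)=0$, and the gradient at color $i$ vanishes unless $t_v\in(i,i+1)$. This happens for at most one color, which proves the claim.

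Consequently, $g$ takes at most three values, and every level set $\{g>\lambda\}$ has the form $A(v,I)$.

**Counting.** Take a sequence of length $m$ satisfying (2) for $\Delta\mathcal G_{\mathcal F}$. Restrict it to its most frequent action, and apply Lemma F.2 with $\delta=1/162$. We obtain at least $m/972$ states $x_i$. The witness $g-g'$ of $x_i$ has absolute value above $\epsilon'$ at $x_i$, and at most $\epsilon'/9$ at each earlier state.

The pair $(g,g')$ takes at most nine values. So the closed intervals between $g(x_j)$ and $g'(x_j)$, for $j<i$, cover a set of measure at most $\epsilon'$. Some $\lambda$ strictly between $g(x_i)$ and $g'(x_i)$ avoids all of them. The sets $\{g>\lambda\}$ and $\{g'>\lambda\}$ then agree on the earlier states and disagree on $x_i$.

The sequence is therefore separating, and Lemma C.1 gives $m=O(d)$. The functions $u^\top\nabla f_\theta$ have the same form as $g_\theta^u$, so the same argument with $g'=0$ bounds $\dim_\nabla$. Neither bound depends on $W$. $\square$

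### C.3 Optimality of the Gap

Apply Lemma F.2 with $\delta=1/8$ to any sequence of length $m$ satisfying (2). This leaves at least $m/16$ witnesses that are $\epsilon/2$-separated in the supremum norm. The classes $\Delta\mathcal F$ and $\Delta\mathcal G_{\mathcal F}$ are Lipschitz images of bounded subsets of $\mathbb R^{2d}$ and $\mathbb R^{4d}$, with constants depending only on $W,G,\Lambda$. A volume bound gives $m=2^{O(d)}$. $\square$

## D Analysis of ENIAC-SPI and ENIAC-NPG

*Proof of Theorem 4.3.* In both MDPs, the initial state and every next state are uniform on $\mathcal S$. Since $\gamma=1/2$, closedness asks only that $r+b\in\mathcal F$ for every constant $b\in[0,4]$.

For (i), take the class of Section B.1 with $\epsilon=\beta$. Give reward $1$ to the actions $(i,+)$ and reward $0$ to the others. Then $r+b=\phi^\top(0,0,1,1+2b)$, and this parameter has norm below $10$.

For (ii), give reward $1$ to $\star$ and reward $0$ to the others. Then $r+b=f_{(b,1,0)}$, and this parameter has norm below $5$. In both cases the optimal value is $2$.

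Suppose $NK\le|\mathcal S|/2$. In every epoch, at least half of the states $v$ are absent from the buffer. The needle of such a state has $\|h_v\|_{\mathcal Z^n}=0$, so both $h_v$ and $-h_v$ are feasible in (1). In (i), every action at $v$ is unknown. In (ii), both actions $\pm$ are unknown.

Either way, every policy of the epoch earns expected reward at most $1/2$ at $v$. Its value is therefore at most $2\cdot\frac34=\frac32$. The same holds for the output mixture. $\square$

On both instances, the target $q_t$ of Algorithm 1 equals $r+b$ for a constant $b\in[0,3]$. At every $\theta$, this equals $u^\top\nabla f_\theta$ for some $\|u\|\le10$, so $\epsilon_{\rm bias}=0$. Both families are defined on all of $\mathbb R^d$. For any radius, their gradient dimensions are $\widetilde O(d)$, by Lemma F.3 and Section C.2 respectively.

**Remark D.1.** Assumption 4.4 of Feng et al. (2021) concerns policies obtained from $\pi_\theta$ by playing uniformly among unknown actions, for an arbitrary unknown set. Every Bellman backup, centered under such a policy, must be a tangent at $\theta$.

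Let the unknown set be the single pair $(s,a)$, and back up $V^\star$. Tangents have mean zero under $\pi_\theta$, so $Q^\star(s,a)=Q^\star(s,\pi_\theta)$. This holds for all $(s,a)$, so every policy is optimal. If the unknown set is required to be empty, our instance (i) satisfies the assumption, because every centered backup equals $g_\theta^u$ with $u=(0,0,1,0)$.

## E Analysis of ENIAC-GRAD

### E.1 Proof of Theorem 4.4

Take a sequence of length $m$ for $\dim_\nabla(\mathcal F,\epsilon)$. Lemma F.2 with $\delta=1/32$ leaves at least $m/64$ points whose witnesses have norm at most $\epsilon'/4$ on their predecessors.

Let $\tau=\epsilon/(8\Lambda\sqrt m)$. For a witness $h=u^\top\nabla f_\theta$, set $\bar\theta=(1-\tau/W)\theta$ and $\tilde h=f_{\bar\theta+\tau u}-f_{\bar\theta}\in\Delta\mathcal F$. The Hessian bound gives
$$\|\tilde h-\tau h\|_\infty\le2\Lambda\tau^2=\frac{\tau\epsilon}{4\sqrt m}.$$
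So $\tilde h$ has norm at most $\tau\epsilon'/2$ on the predecessors, and absolute value above $3\tau\epsilon'/4$ at its own point. Hence $m/64\le\dim_E(\mathcal F,\tau\epsilon/2)$.

For the example, use one state. Let the actions be the standard packing in $\mathbb R^d$, with $m=2^\ell$ elements, and let $n=2\ell$. Set $W=1$ and $f_\theta(x)=\sigma(\theta^\top x)$, where $\sigma(0)=0$ and
$$\sigma'(t)=\chi(2t-1)+\frac1n\sqrt{\sin^2(\pi nt)+\frac1{4m}}.$$
Then $\sigma'\le3$ and $|\sigma''|=O(1)$. The function $v^\top\nabla f_v(x)=\sigma'(v^\top x)v^\top x$ is at least $1$ at $x=v$, and lies in $[0,1/(2\sqrt m)]$ elsewhere. Thus $\dim_\nabla(\mathcal F,\frac12)\ge m$.

Every interval $I\subseteq[-1,1]$ satisfies $\int_I|\sin(\pi nt)|\,dt\ge c_1|I|^2$ for an absolute constant $c_1>0$. So for $y=\theta-\theta'$,
$$\frac{c_1}n(y^\top x)^2\le|f_\theta(x)-f_{\theta'}(x)|\le3|y^\top x|.$$
Apply Lemma F.3 with $\Phi=xx^\top$, $\mathbf w=yy^\top$, $p=d^2$, $\lambda=\epsilon^2$, $\alpha=\Omega(\epsilon^2/n^2)$ and no truncation. This gives the stated eluder bound. $\square$

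### E.2 Proof of Theorem 4.5

Let $\Sigma_t=\mathbb E_{\rho^n}\psi_t\psi_t^\top$. Given the past, the empirical covariance in Step 1 has mean squared Frobenius error at most $1/M$. Let $\mathcal E$ be the event that, in all iterations,
$$\Sigma_t+\tfrac1NI\preceq\widehat\Sigma_t\preceq\Sigma_t+\tfrac3NI.$$
By Markov's inequality, $\mathcal E$ fails with probability at most $N^3T/M\le\varepsilon/H$.

Write $V_t$ and $A_t$ for the value and advantage of $\pi_t$ under the reward $r+b_t$. Let $\mathcal K_t$ be the set of states with no action in $U_t$. We suppress the epoch index.

**Lemma E.1 (Bonus Bound).** *On $\mathcal E$, we have $\frac1{NT}\sum_{n,t}(V_t-V^{\pi_t})\le\varepsilon$.*

*Proof.* Let $\mu_i=d^{\pi^i}$. Let $E_n$ contain the pairs $z$ for which some $h=u^\top\nabla f_\theta$, with $\|u\|\le1$ and $\|\theta\|\le W$, satisfies $\sum_{i\le n}\mathbb E_{\mu_i}h^2\le1$ and $|h(z)|>\beta$.

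If $z$ enters the unknown set at step $t$, then $\psi_t(z)^\top(N\Sigma_t+I)^{-1}\psi_t(z)>\beta^2$. So some $u$ has $u^\top(N\Sigma_t+I)u=1$ and $u^\top\psi_t(z)>\beta$. Hence $U_t\subseteq E_n$ throughout epoch $n$. Since $V_t-V^{\pi_t}=H^2d^{\pi_t}(U_t)$, it suffices to show that
$$\sum_{n\le N}\mu_{n+1}(E_n)\le8\dim_\nabla(\mathcal F,\beta)/\beta^2.\tag{8}$$

Fix a positive integer $J$. For $n=1,\dots,N$ in order, list $\lfloor J\mu_{n+1}(z)\rfloor$ copies of each $z\in E_n$. Let $m$ be the length of the list. Since $|h|\le1$, the witness of each entry has squared norm at most $2J$ on the preceding entries. Lemma F.2 with $\delta=\beta^2/(4J)$ gives $m\beta^2/(8J)\le\dim_\nabla(\mathcal F,\beta)$. Letting $J\to\infty$ proves (8). $\square$

Define the occupancy of the comparator before it leaves the known states:
$$\nu_t(s)=\sum_{j\ge0}\gamma^j\Pr\nolimits^{\tilde\pi}(s_j=s\text{ and }s_0,\dots,s_j\in\mathcal K_t).$$
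It is supported on $\mathcal K_t$ and is at most $Hd^{\tilde\pi}(s)$. It is nonincreasing in $t$, because $U_t$ only grows. Let $g_t=u_t^\top\nabla\log\pi_{\theta_t}$.

**Lemma E.2 (Actor Convergence).** *In every epoch,*
$$\frac1T\sum_t(V^{\tilde\pi}-V_t)\le\varepsilon+\frac1T\sum_t\sum_s\nu_t(s)(A_t-g_t)(s,\tilde\pi).$$

*Proof.* For $s\notin\mathcal K_t$, the policy $\pi_t$ collects the bonus immediately, so $V_t(s)\ge H\ge V^{\tilde\pi}(s)$. For $s\in\mathcal K_t$,
$$(V^{\tilde\pi}-V_t)(s)=A_t(s,\tilde\pi)+\gamma\,\mathbb E^{\tilde\pi}\big[(V^{\tilde\pi}-V_t)(s')\mid s\big].$$
Unrolling gives $V^{\tilde\pi}-V_t\le\sum_s\nu_t(s)A_t(s,\tilde\pi)$.

The Hessian of $\log\pi_\theta(a|s)$ has norm at most $2\Lambda+1$. Hence
$$\log\pi_{\theta_{t+1}}-\log\pi_{\theta_t}\ge\eta g_t-\eta^2B^2(\Lambda+1).$$
Telescoping from the uniform policy gives, for every $s$ and every $T'\le T$,
$$\sum_{t<T'}g_t(s,\tilde\pi)\le R:=\frac{\log|\mathcal A|}\eta+\eta TB^2(\Lambda+1).$$
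Set $\nu_T=0$ and sum by parts. Since $\nu_t$ is nonincreasing,
$$\sum_{t<T}\nu_t(s)g_t(s,\tilde\pi)=\sum_{T'=1}^T\big(\nu_{T'-1}(s)-\nu_{T'}(s)\big)\sum_{t<T'}g_t(s,\tilde\pi)\le\nu_0(s)R.$$
Summing over $s$ gives at most $HR$, and $HR/T\le\varepsilon$. $\square$

**Lemma E.3 (Approximation Bound).** *In every iteration,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_s\nu_t(s)(A_t-g_t)(s,\tilde\pi)\Big]\le2H\sqrt{|\mathcal A|\epsilon_{\rm bias}}+\varepsilon.$$

*Proof.* Each step of a rollout earns at most $2H$, and its length has second moment at most $2H^2$. So the estimate of $q_t$ has second moment at most $8H^4$. The stochastic gradients of $L_t$ then have second moment at most $G_0^2$, where $G_0=9BH^2$.

For a convex loss on a ball of radius $B$, averaged projected stochastic gradient descent from $0$, with step $B/(G_0\sqrt M)$, has expected excess loss at most $BG_0/\sqrt M$ (Nemirovski et al., 2009). Thus $X=L_t(u_t)-L_t(u_t^*)$ satisfies $\mathbb EX\le4B^2/N$. First-order optimality of $u_t^*$ gives $(u_t-u_t^*)^\top\Sigma_t(u_t-u_t^*)\le X$.

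Let $e_1=q_t-u_t^{*\top}\psi_t$, $e_2=(u_t^*-u_t)^\top\psi_t$ and $e=e_1+e_2$. On $\mathcal K_t$,
$$(A_t-g_t)(s,\tilde\pi)=e(s,\tilde\pi)-e(s,\pi_{\theta_t}).$$
By Cauchy–Schwarz, $\nu_t\le Hd^{\tilde\pi}$ and Assumption 4.1, the term $e_1$ contributes at most $2H\sqrt{|\mathcal A|\epsilon_{\rm bias}}$. On $\mathcal E$, every $z\notin U_t$ satisfies
$$e_2(z)^2\le N\beta^2(u_t-u_t^*)^\top\widehat\Sigma_t(u_t-u_t^*)\le\beta^2(NX+12B^2).$$
By Jensen's inequality, $e_2$ contributes at most $2H\cdot4B\beta=\varepsilon$ in expectation. $\square$

To prove Theorem 4.5, write $V^{\tilde\pi}-V^{\pi_t}=(V^{\tilde\pi}-V_t)+(V_t-V^{\pi_t})$ and average over $n$ and $t$. The three lemmas bound the contribution of $\mathcal E$ by $2H\sqrt{|\mathcal A|\epsilon_{\rm bias}}+3\varepsilon$. Its complement contributes at most $H\cdot\varepsilon/H=\varepsilon$. $\square$

## F Auxiliary Lemmas

These are standard forms of the Gilbert–Varshamov bound, the deletion method and the elliptical potential argument.

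**Lemma F.1.** *There are at least $(q/4)^\ell$ words in $[q]^{2\ell}$ such that any two agree in fewer than $\ell$ positions.*

*Proof.* Choose words greedily. Each choice excludes at most $\binom{2\ell}\ell q^\ell\le(4q)^\ell$ words. $\square$

**Lemma F.2.** *Suppose $\sum_{j<i}h_i(z_j)^2\le S$ for all $i\in[m]$, where $S>0$. For every $\delta\in(0,1]$, there is a subsequence of length at least $\delta m/2$ along which these sums are at most $2\delta S$.*

*Proof.* Keep each index independently with probability $\delta$. Then delete every kept index whose sum over kept predecessors exceeds $2\delta S$. By Markov's inequality, each index survives with probability at least $\delta/2$. $\square$

**Lemma F.3.** *Let $\Phi_1,\dots,\Phi_m$ be vectors of norm at most $S$ in a Hilbert space, each within distance $\tau$ of a fixed subspace of dimension $p$. Let $\alpha\in(0,1]$ and $\lambda>0$ satisfy $\tau^2\le\alpha\lambda/4$. Suppose that there are nonzero vectors $\mathbf w_i$ with*
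$$\langle\mathbf w_i,\Phi_i\rangle^2\ge\alpha\Big(\lambda\|\mathbf w_i\|^2+\sum_{j<i}\langle\mathbf w_i,\Phi_j\rangle^2\Big).$$
*Then $m=O\big(\frac p\alpha\log(2+\frac{S^2}{\alpha\lambda})\big)$.*

*Proof.* Let $\mathbf V_i=\lambda I+\sum_{j<i}\Phi_j\Phi_j^\top$. Cauchy–Schwarz gives $\Phi_i^\top\mathbf V_i^{-1}\Phi_i\ge\alpha$. By the matrix determinant lemma, the Gram matrix $\mathbf K$ satisfies
$$\log\det(I+\mathbf K/\lambda)\ge m\log(1+\alpha)\ge m\alpha/2.$$
Project onto the subspace and its orthogonal complement to write $\mathbf K=\mathbf K_1+\mathbf K_2$. The matrix $\mathbf K_1$ has rank at most $p$ and trace at most $mS^2$, while $\mathbf K_2$ has trace at most $m\tau^2$. Concavity of $\log\det$ gives
$$\log\det(I+\mathbf K/\lambda)\le p\log\Big(1+\frac{mS^2}{p\lambda}\Big)+\frac{m\tau^2}\lambda.$$
Hence $m/p\le(4/\alpha)\log(1+(m/p)S^2/\lambda)$, which implies the claim. $\square$
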